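# Missing Not at Random Under the Wrong Link: The Fragility of Nuclear-Norm-Constrained Propensity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When matrix entries are missing not at random, their probabilities of being revealed can be estimated from the missingness mask. Ma and Chen (2019) do this with the 1bitMC algorithm. They obtain mean squared error $O(n^{-1/2})$ on an $n\times n$ mask whose probabilities are the logistic function of a bounded matrix with low nuclear norm. We ask what remains of this guarantee when the true link is not exactly logistic. For example, what happens if a random 10% of the revealed entries are held out? We show that the worst-case error then becomes $\exp(-\Theta(\sqrt{\log n}))$, slower than every power of $n$, even when an oracle tunes the nuclear norm constraint. This follows from upper and lower bounds for every continuous link, expressed through polynomial approximation of its logit. If that logit is a polynomial of degree $D$, the rate is exactly $n^{-1/(D+1)}$. For every other link, 1bitMC is consistent but has no polynomial rate. We also show that when the logistic model is exactly right, no method that shrinks the singular values of the mask has a polynomial rate.

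## 1 Introduction

Consider a movie recommendation service that wants to know how well a model predicts all ratings, including those that users never supplied. Users choose what to rate, so the error on revealed ratings is a biased guide. A standard remedy weights each revealed rating by the inverse of its probability of being revealed (Schnabel et al., 2016). These probabilities form the *propensity score matrix* $P$. Ma and Chen (2019) estimate $P$ by running the 1bitMC algorithm of Davenport et al. (2014) on the binary mask of revealed entries. Their main theorem assumes that $P=\sigma(A)$, where $\sigma$ is the logistic function and $A$ has bounded entries and low nuclear norm.

Now suppose that the service first sets aside each revealed rating for testing with probability $0.1$, much as in Ma and Chen's MovieLens experiment. The training mask then has propensity score matrix $0.9\,\sigma(A)$. The latent matrix is the same, but the link has changed slightly. The link is also wrong if the data follow a probit model, or if $P$ itself has low rank, as in the topic models that motivate the low nuclear norm assumption. How accurate is 1bitMC in these situations?

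Existing guarantees for this approach take the link as known (Davenport et al., 2014; Ma and Chen, 2019; Mao et al., 2021; Gui et al., 2023). There are reasons to expect the choice to matter little. In regression with Gaussian covariates, a wrong link only rescales the coefficients (Li and Duan, 1989). For analytic kernels in a fixed latent dimension, singular value thresholding has error $n^{-1+o(1)}$ without using a link at all (Xu, 2018). On the other hand, Ganti et al. (2015) observed numerically that a nonlinear link raises the effective rank of a matrix. They proposed learning the link, building on Kakade et al. (2011), and analyzed their method under an additional condition on the singular values of the transformed matrix. To our knowledge, no previous work determines what a wrong link costs under the nuclear norm assumption.

We make three contributions:

- We bound the worst-case error of optimally tuned 1bitMC from above and below for every continuous link. The bounds identify exactly which links admit a polynomial rate, and they give the exponent for each such link.
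- We show that random holdout, the probit link and the linear link all lead to error $\exp(-\Theta(\sqrt{\log n}))$. The polynomial guarantee for the debiased loss fails as well.
- We prove analogous bounds for all singular value shrinkage estimators. Under Ma and Chen's own assumptions, the best of these has error $\exp(-\Theta(\sqrt{\log n}))$, compared with $n^{-1/2}$ for 1bitMC.

## 2 Model and Algorithms

**Model.** Let $X^*\in\mathbb R^{m\times n}$ be the complete data matrix. By transposing, we may assume $m\le n$. Entry $(u,i)$ is revealed when $M_{u,i}=1$, where the $M_{u,i}\sim\mathrm{Bernoulli}(P_{u,i})$ are independent. We measure the error of an estimate of $P$ by
$$\mathrm{MSE}(\widehat P):=\frac1{mn}\|\widehat P-P\|_F^2 .$$
Scalar functions act on matrices entrywise. We write $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the nuclear, spectral and entrywise maximum norms, and we set
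$$\mathcal F_{\tau,\gamma}:=\{\Gamma\in\mathbb R^{m\times n}:\|\Gamma\|_*\le\tau\sqrt{mn},\ \|\Gamma\|_{\max}\le\gamma\}.$$

**Debiasing.** For a prediction matrix $\widehat S$, the full loss and its inverse propensity scoring (IPS) estimate are
$$L_{\rm full}(\widehat S):=\frac1{mn}\sum_{u,i}(\widehat S_{u,i}-X^*_{u,i})^2,\qquad L_{\rm IPS}(\widehat S|\widehat P):=\frac1{mn}\sum_{u,i}\frac{M_{u,i}}{\widehat P_{u,i}}(\widehat S_{u,i}-X^*_{u,i})^2 .$$

**The 1bitMC estimator.** Let $\sigma(x)=1/(1+e^{-x})$. Given $\tau,\gamma>0$, the algorithm has two steps:

1. Compute the constrained maximum likelihood estimate
$$\widehat B=\arg\max_{\Gamma\in\mathcal F_{\tau,\gamma}}\ \sum_{u,i}\big[M_{u,i}\Gamma_{u,i}-\log(1+e^{\Gamma_{u,i}})\big].\tag{1}$$
2. Output $\widehat P_\tau:=\sigma(\widehat B)$.

**Spectral estimators.** Since the mask is fully observed, one could also denoise it through its singular value decomposition $M=\sum_js_j\mathbf u_j\mathbf v_j^\top$. We call $\widehat P$ *spectral* if it is obtained by clipping the entries of
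$$\widetilde M=\sum_jw_js_j\mathbf u_j\mathbf v_j^\top,\qquad w_j\in[0,1],\tag{2}$$
to $[0,1]$. The weights $w_j$ may depend on anything, including $P$. This class contains universal singular value thresholding (Chatterjee, 2015), which Bhattacharya and Chatterjee (2022) apply to missingness masks.

## 3 Theoretical Guarantees

We assume that $P=f(A)$, where:

**A1.** $\|A\|_*\le\theta\sqrt{mn}$ for a constant $\theta>0$.

**A2.** $\|A\|_{\max}\le\alpha$ for a constant $\alpha>0$.

**A3.** The true link $f:[-\alpha,\alpha]\to(0,1)$ is continuous and not constant.

Assumptions A1 and A2 say that $A\in\mathcal F_{\theta,\alpha}$, and Ma and Chen's main theorem concerns $f=\sigma$. In general, 1bitMC has to estimate the logit matrix $B=g(A)$, where
$$g:=\sigma^{-1}\circ f .$$
We call $g$ the *mismatch*. We fix $\gamma$ so that $\kappa:=\gamma-\|g\|_\infty>0$, which makes the entrywise constraint in (1) valid.

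The rate depends on how well polynomials approximate $g$ on $[-\alpha,\alpha]$. Define
$$e_d(g):=\min_{\deg q<d}\|g-q\|_\infty,\qquad \omega_d:=\Big(\frac{e_d(g)^{2d}}m\Big)^{1/(d+1)},$$
$$\Phi^+_m(g):=\sup_{d\ge1}\omega_d,\qquad \Phi^-_m(g):=\sup_{d\ge1}4^{-d}\omega_d .$$
All proofs are in the supplemental material.

**Theorem 1.** *Under Assumption A3, there are constants $c,C>0$, depending only on $\theta,\alpha,\gamma,\kappa$, for which the following hold.*

*(a) There is a choice of $\tau$ such that, for every $A\in\mathcal F_{\theta,\alpha}$, with probability at least $1-e^{-n}$,*
$$\mathrm{MSE}(\widehat P_\tau)\le C\big(\Phi_m^+(g)+m^{-1/2}\big).$$

*(b) For all sufficiently large $m$, there is an $A\in\mathcal F_{\theta,\alpha}$ of rank at most $C/\Phi_m^-(g)$ such that, with probability at least $1-2e^{-cn}$,*
$$\inf_{\tau>0}\mathrm{MSE}(\widehat P_\tau)\ge c\,\Phi_m^-(g).$$

The infimum in (b) is taken after seeing the data, so the bound covers cross-validation and every other way of choosing $\tau$.

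To read off rates, define the optimally tuned worst-case risk
$$R(g):=\inf_{\tau>0}\ \sup_{A\in\mathcal F_{\theta,\alpha}}\mathbb E\,\mathrm{MSE}(\widehat P_\tau).$$

**Corollary 2.** *As $m\to\infty$ with $n\ge m$:*

*(i) If $g$ is a polynomial of degree $D\ge1$, then $R(g)=\Theta(m^{-1/(D+1)})$.*

*(ii) If $g$ is not a polynomial, then $R(g)\to0$, but $m^\varepsilon R(g)\to\infty$ for every $\varepsilon>0$.*

*(iii) Suppose that $g$ is analytic on $[-\alpha,\alpha]$ and that $g'$ extends to a meromorphic function on $\mathbb C$ with at least one pole. Define $\rho>1$ by $\rho+\rho^{-1}=\min_z(|z-\alpha|+|z+\alpha|)/\alpha$, where $z$ ranges over the poles. Then*
$$\exp\!\Big(-(1+o(1))\sqrt{8\log(2\rho)\log m}\Big)\le R(g)\le\exp\!\Big(-(1+o(1))\sqrt{8\log\rho\,\log m}\Big).$$

*(iv) Let $s\ge1$ be an integer and $\gamma=2$. The supremum of $R(g)$ over all $g\in C^s$ with $\max_{0\le j\le s}\|g^{(j)}\|_\infty\le1$ is $\Theta((\log m)^{-2s})$.*

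The case $D=1$ recovers the known rate. Part (iv) shows that, over a smoothness class, the upper bound of Theorem 1 is attained up to a constant factor.

The debiased loss is affected too. Ma and Chen's bound on its error is of order $\sqrt\tau\,m^{-1/4}$, which is polynomially small when $\tau\le m^{1/2-\varepsilon}$. A wrong link defeats every such $\tau$.

**Corollary 3.** *Suppose that $g$ is not a polynomial, and fix $\varepsilon>0$. For all sufficiently large $m$ and every $\tau\le m^{1/2-\varepsilon}$, there are $A\in\mathcal F_{\theta,\alpha}$ and $X^*\in\{0,1\}^{m\times n}$ such that, with probability at least $1-3e^{-n}$,*
$$|L_{\rm IPS}(0|\widehat P_\tau)-L_{\rm full}(0)|\ge c\,\Phi_m^-(g)=m^{-o(1)}.$$

Spectral estimators do not ask the user for a link. They nevertheless behave as though they had assumed a linear one, so that their mismatch is $f$ itself.

**Theorem 4.** *Let $m=n$. Under Assumption A3, there are constants $c,C>0$, depending only on $\theta,\alpha,f$, for which the following hold.*

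*(a) Some spectral estimator, computed without knowledge of $A$, satisfies $\mathrm{MSE}(\widehat P)\le C\Phi_n^+(f)$ with probability at least $1-e^{-n}$, for every $A\in\mathcal F_{\theta,\alpha}$.*

*(b) For all sufficiently large $n$, there is an $A\in\mathcal F_{\theta,\alpha}$ such that, with probability at least $1-C/n$, every spectral estimator satisfies $\mathrm{MSE}(\widehat P)\ge c\,\Phi_n^-(f)/\log^2n$.*

The mechanism behind these results is that A1 restricts complexity only on average. It allows a $1/k$ fraction of the users to have about $k$ latent factors. The degree-$d$ part of $g$ multiplies these factors together and creates $k^d$ new directions. Once $k^d\approx m/k$, their singular values are no larger than the spectral norm of the noise. Missing them costs about $e_d^2/k\approx e_d^2\,m^{-1/(d+1)}$, and the worst case optimizes over $d$.

The proofs draw on several known ideas. The upper bounds view the nuclear norm as an average of factor norms (Srebro and Shraibman, 2005) and apply approximating polynomials entrywise (e.g., Alon, 2009; Xu, 2018). Here the degree has to vary across entries. Our hard instances adapt the block compositions used in communication complexity (Shi and Zhu, 2009; Lee and Zhang, 2010; Sherstov, 2011).

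## 4 Examples

If $f$ is meromorphic on $\mathbb C$, then so is $g'=f'/(f(1-f))$. Its poles are exactly the points at which $f$ equals $0$ or $1$. The logistic function takes neither value, but the following links each take at least one.

**Random holdout.** Keeping each revealed entry with probability $\nu\in(0,1)$ gives $f=\nu\sigma$. This link equals $1$ at $\log\frac1{1-\nu}\pm\mathrm i\pi$, so Corollary 2(iii) applies however small the held-out fraction is. For $\nu=0.9$ and $\alpha=3$ we get $\rho\approx2.77$. Hence, for large $m$,
$$e^{-3.8\sqrt{\log m}}\le R(g)\le e^{-2.8\sqrt{\log m}}.$$
The wrong link is the sole cause. Running the same algorithm with the link $\nu\sigma$ gives error $O(m^{-1/2})$, by Theorem 2 of Ma and Chen (2019).

**Probit and complementary log-log links.** These links are nonconstant entire functions. By Picard's theorem, neither can omit both $0$ and $1$, so Corollary 2(iii) applies.

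**Low rank propensity score matrices.** Take $f(x)=(1+x)/2$ with $\alpha<1$, to which Corollary 2(iii) again applies. The hard matrix $P$ from Theorem 1(b) has rank $\exp(O(\sqrt{\log m}))$. Truncating the singular value decomposition of $M$ at that rank gives error at most $8\,\mathrm{rank}(P)\|M-P\|_2^2/(mn)=m^{-1+o(1)}$. On the same data, 1bitMC has error $m^{-o(1)}$ for every $\tau$.

Table 1 collects the resulting rates. Its last column uses Theorem 4 and the fact that $\sigma'$ has poles at $\pm\mathrm i\pi$.

| True link | 1bitMC with the best $\tau$ | Best spectral estimator |
|---|---|---|
| Logistic | $\Theta(n^{-1/2})$ | $e^{-\Theta(\sqrt{\log n})}$ |
| Logistic with random holdout | $e^{-\Theta(\sqrt{\log n})}$ | $e^{-\Theta(\sqrt{\log n})}$ |
| Probit or complementary log-log | $e^{-\Theta(\sqrt{\log n})}$ | $n^{-o(1)}$ |
| Linear | $e^{-\Theta(\sqrt{\log n})}$ | $n^{-1/2+o(1)}$ |

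*Table 1: Worst-case mean squared error under A1 and A2 for an $n\times n$ mask.*

## 5 Conclusions

The low nuclear norm assumption on missingness is tied to a specific link. Optimally tuned 1bitMC stays consistent under every continuous link, but it keeps a polynomial rate only when the mismatch is a polynomial. In particular, a known holdout rate should be built into the link.

Some questions remain. The constants in the exponents of Corollary 2(iii) involve $\rho$ and $2\rho$, and we have not determined the exact constant. For an individual link with finitely many derivatives, our two bounds can be much further apart. Corollary 3 does not cover $\tau\ge m^{1/2-o(1)}$, although Theorem 1 does. Finally, our results are asymptotic and worst case, and they do not measure the effect on any particular dataset.

# Supplemental Material

Write $Z:=M-P$, let $\langle\cdot,\cdot\rangle$ be the trace inner product, and let $\circ$ be the entrywise product. Constants $c,C$ may change from line to line. Besides textbook inequalities, we use three published results.

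**F1** (Vershynin, 2018, Theorem 4.4.5). For a universal constant $C_0$, we have $\|Z\|_2\le C_0\sqrt n$ with probability at least $1-e^{-n}$.

**F2** (Whitney's inequality, with the constant of Sendov, 1987). Let $\Delta_h^dg(x):=\sum_{j=0}^d(-1)^{d-j}\binom djg(x+jh)$. For continuous $g$,
$$e_d(g)\le6\max\{|\Delta_h^dg(x)|:h\ge0,\ -\alpha\le x\le x+dh\le\alpha\}.$$

**F3** (Araki and Yamagami, 1981). Let $|\Gamma|$ denote the positive semidefinite square root of $\Gamma^\top\Gamma$. Then $\||\Gamma|-|\Gamma'|\|_F\le\sqrt2\,\|\Gamma-\Gamma'\|_F$ for any two matrices of the same shape.

## A Proof of Theorem 1

The upper bound rests on the following approximation result.

**Lemma 5.** *For every continuous nonconstant $g$ and every $A\in\mathcal F_{\theta,\alpha}$, there is a matrix $\widetilde B$ with $\|\widetilde B\|_{\max}\le\|g\|_\infty$ such that*
$$\|\widetilde B-g(A)\|_F^2\le Cmn\,\Phi_m^+(g),\qquad\|\widetilde B\|_*\le C\sqrt{mn}\,\big(\|g\|_\infty+\sqrt m\,\Phi_m^+(g)\big).$$
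*The constant $C$ depends only on $\theta/\alpha$.*

Take $\tau=C(\gamma+\sqrt m\,\Phi_m^+(g))$, so that $\widetilde B\in\mathcal F_{\tau,\gamma}$. Up to a term that does not depend on $\Gamma$, the objective in (1) equals $\langle Z,\Gamma\rangle-\mathrm{KL}(\Gamma)$. Here $\mathrm{KL}(\Gamma)$ is the sum over entries of the divergences $D(\mathrm{Ber}(P_{u,i})\|\mathrm{Ber}(\sigma(\Gamma_{u,i})))$. Pinsker's inequality and $\sigma'\le1/4$ give
$$2\|\sigma(\Gamma)-P\|_F^2\le\mathrm{KL}(\Gamma)\le\tfrac18\|\Gamma-B\|_F^2 .$$
Comparing the objective at $\widehat B$ and at $\widetilde B$,
$$2\|\widehat P_\tau-P\|_F^2\le\mathrm{KL}(\widetilde B)+\langle Z,\widehat B-\widetilde B\rangle\le\tfrac18\|\widetilde B-B\|_F^2+2\tau\sqrt{mn}\,\|Z\|_2 .$$
Part (a) now follows from Lemma 5 and F1.

For the lower bound, say that a matrix $B$ has a *flat component* $\beta T$ with parameters $(N,r)$ if $\beta>0$ and:

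- $T$ has entries $\pm1$ on a block of $N$ rows and at least $n/2$ columns, and is zero elsewhere;
- $T$ has rank $r$, and its nonzero singular values are equal;
- $(B-\beta T)T^\top=0$ and $T^\top(B-\beta T)=0$.

Writing $t:=\|T\|_F$, we then have
$$Nn/2\le t^2\le Nn,\qquad\|T\|_2=t/\sqrt r,\qquad\|T\|_*=t\sqrt r .$$

The next lemma produces a flat component. The one after it shows that such a component forces 1bitMC to make a large error.

**Lemma 6.** *Let $g$ be continuous with $\|g\|_\infty\le\gamma$. There are constants $c,C$, depending only on $\theta,\alpha,\gamma$, such that the following holds whenever $\Phi_m^-(g)\ge C/m$. There is an $A\in\mathcal F_{\theta,\alpha}$ of rank at most $C/\Phi_m^-(g)$ for which $g(A)$ has a flat component with*
$$c\,m\,\Phi_m^-(g)\le\beta^2N\le Cr .$$
*Moreover, $N\le m/2$, and $A$ vanishes outside the block that supports $T$.*

**Lemma 7.** *Suppose that $P=\sigma(B)$, that $\|B\|_{\max}\le\gamma-\kappa$, and that $B$ has a flat component. For a constant $c>0$ depending only on $\gamma$ and $\kappa$, with probability at least $1-2e^{-cn}$,*
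$$\inf_{\tau>0}\mathrm{MSE}(\widehat P_\tau)\ge\frac cm\min\{\beta^2N,r\}.$$

Since $\Phi_m^-(g)\ge e_1(g)/(4\sqrt m)$ and $e_1(g)>0$, Lemma 6 applies for all large $m$. Together with Lemma 7, it gives part (b). It remains to prove the three lemmas.

### Proof of Lemma 5

By rescaling $A$ and enlarging $\theta$, assume that $\alpha=1$ and $\theta\ge1$. The singular value decomposition gives $A=UV^\top$, where the rows of $U$ and $V$ satisfy $\sum_u\|U_u\|^2\le\theta m$ and $\sum_i\|V_i\|^2\le\theta n$.

Let $a_u$ be the least element of $\{1,2,4,\dots\}$ with $\|U_u\|^2\le\theta a_u$. Define $b_i$ from $V_i$ in the same way. Then $\sum_ua_u\le3m$ and $\sum_ib_i\le3n$. Partition the entries into the sets $I_\ell:=\{(u,i):a_ub_i=\ell\}$ for $\ell\in\{1,2,4,\dots\}$. These sets satisfy
$$\sum_\ell\ell\,|I_\ell|\le9mn.\tag{3}$$

**Polynomials on one set.** Let $\mathcal R_a=\{u:a_u=a\}$ and $\mathcal C_b=\{i:b_i=b\}$. The set $I_\ell$ is the union of the rectangles $\mathcal R_a\times\mathcal C_b$ with $ab=\ell$. Since $A_{u,i}^j=\langle U_u^{\otimes j},V_i^{\otimes j}\rangle$, the entrywise $j$th power of $A$ has nuclear norm at most $(\theta^2\ell)^{j/2}\sqrt{|\mathcal R_a||\mathcal C_b|}$ on such a rectangle. By Cauchy–Schwarz,
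$$\sum_{ab=\ell}\sqrt{|\mathcal R_a||\mathcal C_b|}=\ell^{-1/2}\sum_{ab=\ell}\sqrt{a|\mathcal R_a|\cdot b|\mathcal C_b|}\le3\sqrt{mn/\ell}.$$

Let $q$ be a polynomial of degree at most $d$. Its Chebyshev coefficients are at most $2\|q\|_\infty$ in absolute value. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$, so those of $q$ sum to at most $3^{d+1}\|q\|_\infty$. Therefore
$$\|q(A)\circ\mathbf 1_{I_\ell}\|_*\le9(3\theta)^d\,\|q\|_\infty\,\ell^{(d-1)/2}\sqrt{mn}.\tag{4}$$

**Choosing the degrees.** Let $q_d$ be the best approximation to $g$ of degree at most $d$, multiplied by $\|g\|_\infty/(\|g\|_\infty+e_{d+1})$. Then
$$\|q_d\|_\infty\le\|g\|_\infty,\qquad\|g-q_d\|_\infty\le2e_{d+1},\qquad\|q_d-q_{d-1}\|_\infty\le4e_d .$$
Set $K=(6\theta)^4$ and $k_d=(me_d^2)^{1/(d+1)}/K$. For $d\ge2$, direct calculation gives
$$e_d^2=Kk_d\,\omega_d,\qquad e_dk_d^{(d-1)/2}=K^{-(d-1)/2}\sqrt m\,\omega_d\le(6\theta)^{-d}\sqrt m\,\omega_d.\tag{5}$$
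Let $d(\ell)$ be the least $d\ge1$ with $k_{d+1}<\ell$. It exists because $\limsup_dk_d\le1/K<1$. Define $\widetilde B:=q_{d(\ell)}(A)$ on $I_\ell$. Then $\|\widetilde B\|_{\max}\le\|g\|_\infty$.

**The two bounds.** By (5), the squared error at an entry of $I_\ell$ is at most $4e_{d(\ell)+1}^2\le4K\ell\,\Phi_m^+(g)$. Summing with (3) gives $\|\widetilde B-g(A)\|_F^2\le36Kmn\,\Phi_m^+(g)$.

For the nuclear norm, write
$$\widetilde B=q_1(A)+\sum_{d\ge2}\ \sum_{\ell:\,d(\ell)\ge d}(q_d-q_{d-1})(A)\circ\mathbf 1_{I_\ell}.$$
The first term has nuclear norm at most $(1+\theta)\|g\|_\infty\sqrt{mn}$. Every $\ell$ in the $d$th inner sum is a power of two with $\ell\le k_d$, so the numbers $\ell^{(d-1)/2}$ add up to at most $4k_d^{(d-1)/2}$. By (4) and (5), that inner sum has nuclear norm at most $144\cdot2^{-d}\sqrt m\,\Phi_m^+(g)\sqrt{mn}$. Summing over $d$ completes the proof. ∎

### Proof of Lemma 6

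**Parameters.** Abbreviate $\Phi^-=\Phi_m^-(g)$. Let $d$ attain the supremum that defines it, which is possible because the terms tend to zero. Set
$$\beta=2^{-d}e_d/6,\qquad\vartheta=\min\{1/2,\theta^2/\alpha^2\},\qquad c_0=\vartheta/(1+\gamma)^2 .$$
Then
$$(\beta^2m)^{d/(d+1)}\ge m\Phi^-/36.\tag{6}$$
In particular, $\Phi^-\ge36/(c_0m)$ implies $c_0\beta^2m\ge1$.

Let $k$ be the least element of $\{1,2,4,\dots\}$ with $k^{d+1}\ge c_0\beta^2m$. Then $k\le2(c_0\beta^2m)^{1/(d+1)}$. Since $e_d\le\gamma$,
$$k(2k)^d\le2^{2d+1}c_0\beta^2m=c_0e_d^2m/18\le\vartheta m .$$
We can therefore choose multiples $N$ and $N'$ of $(2k)^d$ with
$$\frac{\vartheta m}{2k}\le N\le\frac{\vartheta m}k,\qquad\frac n2\le N'\le n .$$
By F2, continuity in $h$, and $\Delta_0^dg=0$, there are $x_0$ and $h\ge0$ with $[x_0,x_0+dh]\subseteq[-\alpha,\alpha]$ and $|\Delta_h^dg(x_0)|=2^d\beta$.

**The matrix.** Let $H$ be the Kronecker product of a $k\times k$ Hadamard matrix with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This is a sign matrix with zero row sums, zero column sums, and $k$ equal nonzero singular values.

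For $S\subseteq[d]$, define an $N\times N'$ matrix $H_S$ as a Kronecker product of $d+1$ factors. For $j\le d$, the $j$th factor is $H$ if $j\in S$, and the $2k\times2k$ all-ones matrix otherwise. The last factor is an all-ones matrix of the required size. Then $H_S$ is the entrywise product of the $H_{\{j\}}$ with $j\in S$, and it has $k^{|S|}$ equal nonzero singular values. Also,
$$H_SH_{S'}^\top=0\quad\text{and}\quad H_S^\top H_{S'}=0\qquad\text{whenever }S\ne S'.\tag{7}$$
Pad these matrices with zeros to size $m\times n$, and put
$$A:=x_0H_\emptyset+\frac h2\sum_{j=1}^d\big(H_\emptyset+H_{\{j\}}\big).$$
Its entries lie in $\{0\}\cup[x_0,x_0+dh]$, so A2 holds. Since $|x_0+dh/2|+dh/2\le\alpha$, we also have
$$\|A\|_*\le\Big(\Big|x_0+\frac{dh}2\Big|+\frac{dh}2\sqrt k\Big)\sqrt{NN'}\le\alpha\sqrt{kNn}\le\theta\sqrt{mn}.$$

**The flat component.** Expand the function $z\mapsto g(x_0+\frac h2\sum_j(1+z_j))-g(0)$ on $\{\pm1\}^d$ as a multilinear polynomial with coefficients $\beta_S$. This gives
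$$g(A)=g(0)\mathbf 1\mathbf 1^\top+\sum_{S\subseteq[d]}\beta_SH_S,\qquad\beta_{[d]}=2^{-d}\Delta_h^dg(x_0)=\pm\beta .$$
Let $T=\mathrm{sign}(\beta_{[d]})H_{[d]}$. Its row and column sums vanish. By (7), $\beta T$ is a flat component with $r=k^d$.

The choices of $k$ and $N$, together with (6), give
$$\beta^2N\le\frac{\vartheta\beta^2m}k\le\frac\vartheta{c_0}\,r,\qquad\beta^2N\ge\frac{\vartheta\beta^2m}{2k}\ge\frac\vartheta4(\beta^2m)^{d/(d+1)}\ge\frac{\vartheta m\Phi^-}{144}.$$
The second chain also shows that $k\le72\beta^2/\Phi^-$. Since $d\beta^2\le\gamma^2$, we get $\mathrm{rank}(A)\le2dk\le C/\Phi^-$. ∎

### Proof of Lemma 7

Let $p=\sigma(-\gamma)$. By Hoeffding's inequality, with probability at least $1-2e^{-p^2n/128}$,
$$|\langle Z,T\rangle|\le pt\sqrt n/16.\tag{8}$$
The rest of the argument is deterministic and applies to every $\tau$.

Put $E=\widehat B-B$. Fix $\eta>0$ with $\eta\le\min\{1/7,\kappa/6\}$ and $\eta(1/\kappa+1/4)<p/16$. Since $\|\widehat P_\tau-P\|_F\ge\sigma'(\gamma)\|E\|_F$, it suffices to derive a contradiction from
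$$\|E\|_F\le\eta\sqrt{n\min\{\beta^2N,r\}}.\tag{9}$$

**Step 1: optimality conditions.** Let $\mathcal A$ be the set of entries at which $\widehat B_{u,i}=\pm\gamma$. Each such entry contributes at least $\kappa^2$ to $\|E\|_F^2$. Hence
$$\sqrt{|\mathcal A|}\le\eta\sqrt{nr}/\kappa,\tag{10}$$
and in particular $|\mathcal A|\le mn/2$.

The gradient $G:=M-\widehat P_\tau$ of the objective lies in the normal cone of $\mathcal F_{\tau,\gamma}$ at $\widehat B$. Both constraint sets contain $0$ in their interiors, so this cone is the sum of their two normal cones. Thus there are $\lambda\ge0$ and a matrix $W$ such that
$$\|W\|_2\le1,\qquad\langle W,\widehat B\rangle=\|\widehat B\|_*,\qquad G=\lambda W\text{ outside }\mathcal A .$$
The first two properties force $W^\top$ to map each left singular vector of $\widehat B$ with nonzero singular value to the corresponding right singular vector. Therefore $W^\top\widehat B=|\widehat B|$.

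Every entry of $G$ has absolute value at least $p$, because $M$ is binary and $\widehat P_\tau$ has entries in $[p,1-p]$. It follows that $\lambda^2m\ge\lambda^2\|W\|_F^2\ge p^2mn/2$, so
$$\lambda\ge p\sqrt n/2.\tag{11}$$

**Step 2: $W$ is aligned with $T$.** Let $\Pi$ be the orthogonal projection onto the row space of $T$. The definition of a flat component gives $B\Pi=\beta T$ and $\mathrm{tr}(|B|\Pi)=\beta t\sqrt r$. Using F3 and $\|W\Pi\|_F\le\|\Pi\|_F=\sqrt r$,
$$\beta\langle W,T\rangle=\mathrm{tr}(|\widehat B|\Pi)-\langle W\Pi,E\rangle\ge\sqrt r\,\big(\beta t-(1+\sqrt2)\|E\|_F\big).$$
By (9), $\|E\|_F\le\sqrt2\,\eta\beta t$. Hence $\langle W,T\rangle\ge t\sqrt r/2$.

Let $T'$ be $T$ with its entries in $\mathcal A$ set to zero. The matrix $T$ occupies $N$ rows, and every row of $W$ has norm at most one. By (10),
$$|\langle W,T-T'\rangle|\le\sqrt{N|\mathcal A|}\le\sqrt2\,\eta t\sqrt r/\kappa\le t\sqrt r/4 .$$
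Combining these bounds with (11) gives
$$\langle G,T'\rangle=\lambda\langle W,T'\rangle\ge pt\sqrt{nr}/8.\tag{12}$$

**Step 3: the gradient is not aligned with $T$.** Since $G=Z+(P-\widehat P_\tau)$, inequalities (8), (9) and (10) give
$$\langle G,T'\rangle\le|\langle Z,T\rangle|+t\sqrt{|\mathcal A|}+\frac t4\|E\|_F\le t\sqrt{nr}\,\Big(\frac p{16}+\frac\eta\kappa+\frac\eta4\Big)<\frac{pt\sqrt{nr}}8 .$$
This contradicts (12). ∎

## B Proofs of the Corollaries

### Proof of Corollary 2

We have $\mathrm{MSE}\le1$ and $\Phi_m^+(g)\ge e_1(g)m^{-1/2}$. For fixed $g$ and large $m$, Theorem 1 therefore gives $c\,\Phi_m^-(g)\le R(g)\le C_g\Phi_m^+(g)$.

**Part (i).** Here $e_d>0$ exactly when $d\le D$. Both $\Phi_m^-(g)$ and $\Phi_m^+(g)$ are thus of order $m^{-1/(D+1)}$.

**Part (ii).** Every $e_d$ is positive, so $\Phi_m^-(g)\ge c_d\,m^{-1/(d+1)}$ with $c_d>0$ for every $d$. This gives the lower bound. For consistency, each $\omega_d$ tends to zero as $m\to\infty$. Moreover, $e_d\to0$ by the Weierstrass theorem, and $\omega_d\le e_d$ once $e_d\le1$. Hence $\Phi_m^+(g)\to0$.

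**Part (iii).** We first show that $e_d=\rho^{-d+o(d)}$. On the unit circle, write
$$g\big(\alpha(w+w^{-1})/2\big)=\sum_{j\in\mathbb Z}g_jw^j .$$
A polynomial of degree less than $d$ has no Fourier coefficients of order $j\ge d$ under this substitution. Truncating the series produces such a polynomial. Therefore
$$\sup_{j\ge d}|g_j|\le e_d\le2\sum_{j\ge d}|g_j| .$$

The function $\sum_jjg_jw^j=\frac\alpha2(w-w^{-1})\,g'(\alpha(w+w^{-1})/2)$ is meromorphic on $\mathbb C\setminus\{0\}$ and holomorphic on $\rho^{-1}<|w|<\rho$. It has finitely many poles on $|w|=\rho$, and at least one. Let $\mu$ be their largest order. Subtracting their principal parts gives, as $j\to\infty$,
$$jg_j=\rho^{-j}j^{\mu-1}\Big(\sum_{l=1}^Lc_l\zeta_l^j+o(1)\Big),$$
where the $c_l$ are nonzero and the $\zeta_l$ are distinct points of the unit circle. The Vandermonde matrix of the $\zeta_l$ is invertible. So among any $L$ consecutive values of $j$, there is one at which the modulus of the sum is at least a fixed positive constant. This proves $e_d=\rho^{-d+o(d)}$.

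Consequently,
$$-\log\omega_d=(2+o(1))\,d\log\rho+\frac{\log m}{d+1},$$
where $o(1)$ refers to $d\to\infty$. The minimum over $d$ is $(1+o(1))\sqrt{8\log\rho\log m}$ as $m\to\infty$. Including the factor $4^{-d}$ replaces $\rho$ by $2\rho$.

**Part (iv).** Jackson's theorem gives $e_d\le Cd^{-s}$ uniformly over the class. Hence
$$\Phi_m^+(g)\le C\sup_dd^{-2s}m^{-1/(d+1)}\le C(\log m)^{-2s}.$$
The constant in Theorem 1(a) is uniform over the class, which proves the upper bound.

For the lower bound, let $d=\lfloor\log_2m\rfloor$, $h=\min\{1,\alpha,\theta\}/(d+1)$ and $\beta=(h/\pi)^s$. The function $g(x)=\beta\sin(\pi x/h)$ belongs to the class. Label $2^d$ rows by $x\in\{0,1\}^d$. Label at least $n/2$ columns by $y\in\{0,1\}^d$, using every label equally often.

Set $A=h(x\cdot y+1/2)$ on this block and $A=0$ elsewhere. This is a sum of $d+1$ rank-one matrices with entries in $[0,h]$, so $A\in\mathcal F_{\theta,\alpha}$. The matrix $g(A)$ equals $\beta(-1)^{x\cdot y}$ on the block and vanishes elsewhere. It is therefore its own flat component, with $N=r=2^d\ge m/2$. Lemma 7 with $\kappa=1$ gives $R(g)\ge c\beta^2\ge c(\log m)^{-2s}$. ∎

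### Proof of Corollary 3

Take $A$ from Theorem 1(b), and abbreviate $\Phi^-=\Phi_m^-(g)=m^{-o(1)}$. Let $B^\circ$ solve (1) with $M$ replaced by $P$, and let $P^\circ=\sigma(B^\circ)$. Both matrices are deterministic. Adding the first-order optimality conditions for $\widehat B$ and $B^\circ$ gives
$$4\|\widehat P_\tau-P^\circ\|_F^2\le\langle\widehat P_\tau-P^\circ,\widehat B-B^\circ\rangle\le\langle Z,\widehat B-B^\circ\rangle\le2\tau\sqrt{mn}\,\|Z\|_2 .$$
On the event in F1, it follows that
$$\|\widehat P_\tau-P^\circ\|_F^2\le C_0m^{-\varepsilon}\,mn.\tag{13}$$
For large $m$, this event intersects the event in Theorem 1(b). The triangle inequality then yields the deterministic bound
$$\sum_{u,i}|P_{u,i}-P^\circ_{u,i}|\ge\|P-P^\circ\|_F^2\ge c\,mn\,\Phi^- .$$
One of the sets $\{P_{u,i}>P^\circ_{u,i}\}$ and $\{P_{u,i}<P^\circ_{u,i}\}$ carries at least half of the sum on the left. Call it $I$, and let $X^*=\mathbf 1_I$. Then
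$$L_{\rm IPS}(0|\widehat P_\tau)-L_{\rm full}(0)=\frac1{mn}\sum_{(u,i)\in I}\Big[\frac{P-P^\circ}{P^\circ}+\frac Z{P^\circ}+\frac M{\widehat P_\tau}-\frac M{P^\circ}\Big]_{u,i},$$
where the divisions are entrywise.

The first term contributes at least $c\Phi^-/2$ in absolute value. All denominators are at least $\sigma(-\gamma)$. By Hoeffding's inequality, the second term contributes $O(m^{-1/2})$ with probability at least $1-2e^{-n}$. By (13), the last two terms together contribute $O(m^{-\varepsilon/2})$. Both of these errors are $o(\Phi^-)$. ∎

## C Proof of Theorem 4

**Part (a).** Apply Lemma 5 to $f$, and call the resulting matrix $\widetilde P$. It satisfies $\|\widetilde P\|_*\le\tau n$ with $\tau=C(1+\sqrt n\,\Phi_n^+(f))$. Let $\widetilde M$ be the Euclidean projection of $M$ onto the nuclear norm ball of radius $\tau n$. This projection soft-thresholds the singular values, so it has the form (2). Expanding $\|M-\widetilde M\|_F^2\le\|M-\widetilde P\|_F^2$ gives
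$$\|\widetilde M-P\|_F^2\le\|\widetilde P-P\|_F^2+4\tau n\|Z\|_2 .$$
Clipping cannot increase the error. The claim follows from F1 and $\Phi_n^+(f)\ge e_1(f)n^{-1/2}$.

**Part (b).** Apply Lemma 6 to $f$ with $\gamma=1$. Then $P=f(A)$ has a flat component $\beta T$ with $cn\Phi_n^-(f)\le\beta^2N\le Cr$. At least $n/2$ rows lie outside the block, and $P$ equals $f(0)$ throughout those rows. We construct a matrix that is orthogonal to every $\widetilde M$ of the form (2) but is correlated with $P$.

**Step 1: the test matrix.** Choose $\lfloor n/4\rfloor$ disjoint pairs $(u,u')$ of rows outside the block. Let $\Pi$ project onto the span of the corresponding differences of coordinate vectors. Then $\Pi P=0$, so $Z':=\Pi M=\Pi Z$. Define
$$Y_1:=TZ'^\top M=TZ'^\top Z',\qquad Y_2:=Z'T^\top M .$$
For any $\widetilde M$ of the form (2), the matrix $\widetilde MM^\top$ is symmetric. Hence
$$\langle\widetilde M,Y_1-Y_2\rangle=\langle\widetilde MM^\top,\,TZ'^\top-Z'T^\top\rangle=0 .$$
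On the other hand, $\langle P,Y_2\rangle=0$ because $\Pi P=0$. Since $P^\top T=\beta T^\top T$, we obtain
$$\langle P-\widetilde M,Y_1-Y_2\rangle=\beta\|TZ'^\top\|_F^2.\tag{14}$$

**Step 2: concentration.** We claim that, with probability at least $1-C/n$,
$$\|TZ'^\top\|_F^2\ge cnt^2,\qquad\|Y_1\|_{\max}\le Cn\sqrt{\log n},\qquad\|Y_2\|_{\max}\le Ct\log n.\tag{15}$$

Write $Z'^\top Z'=\sum_vz_vz_v^\top$, where $z_v=(Z_u-Z_{u'})/\sqrt2$ is formed from the rows of $Z$ in the $v$th pair. The coordinates of all the $z_v$ are independent, centered and bounded by one. Their common variance is $f(0)(1-f(0))>0$.

Each row $T_u$ of $T$ satisfies $\mathbb E\langle T_u,z_v\rangle^4\le3\|T_u\|^4$. So $\|Tz_v\|^2$ has mean $f(0)(1-f(0))t^2$ and, by Minkowski's inequality, second moment at most $3t^4$. Chebyshev's inequality gives the first bound in (15).

Next, $(Y_1)_{u,i}=\sum_v\langle T_u,z_v\rangle z_{v,i}$. The summands are independent, have means at most one in absolute value, and have sub-Gaussian norms $O(\sqrt n)$. A sub-Gaussian tail bound and a union bound give the second inequality.

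For the third, write $T^\top M=\beta T^\top T+T^\top Z$. Each column of the first term has norm at most $\beta\|T\|_2\sqrt N=\beta t\sqrt{N/r}\le Ct$. By Hoeffding's inequality, all entries of $T^\top Z$ are $O(\sqrt{N\log n})$ with probability at least $1-1/n$. On that event, every column of $T^\top M$ has norm at most $Ct\sqrt{\log n}$. The matrix $T^\top M$ depends only on rows inside the block, so it is independent of $Z'$. Conditioning on it and applying Hoeffding's inequality to each entry of $Y_2$ completes the proof of (15).

**Step 3: clipping.** Let $\widehat P$ be any spectral estimator, and put $\epsilon=\|\widehat P-P\|_F$. Since $f$ is bounded away from $0$ and $1$, at most $C\epsilon^2$ entries are clipped. Also, $\widetilde M=M\sum_jw_j\mathbf v_j\mathbf v_j^\top$, so every row of $\widetilde M-P$ has norm at most $2\sqrt n$.

Apply Cauchy–Schwarz separately to the clipped and unclipped entries. For every set $\mathcal R$ of rows, this gives
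$$\sum_{u\in\mathcal R}\sum_{i=1}^n|\widetilde M_{u,i}-P_{u,i}|\le C\epsilon\sqrt{|\mathcal R|\,n}.\tag{16}$$
The matrix $Y_1$ is supported on $N$ rows, and $\sqrt{Nn}\le\sqrt2\,t$. Combining (14), (15) and (16),
$$c\beta nt^2\le C\epsilon\,\big(t\cdot n\sqrt{\log n}+n\cdot t\log n\big).$$
Thus $\epsilon\ge c\beta t/\log n$, and
$$\mathrm{MSE}(\widehat P)\ge\frac{c\,\beta^2N}{n\log^2n}\ge\frac{c\,\Phi_n^-(f)}{\log^2n}.$$
The event (15) does not depend on the weights $w_j$, so this bound holds for all spectral estimators simultaneously. ∎
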